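# An Elementary Proof of the Chain Rule for Generalized Jacobians of Vector-Valued Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen and Eckstein proved a chain rule for the generalized Jacobians of cone-convex functions between finite-dimensional spaces, and for the adjoints of these Jacobians. The outer function is assumed to be monotone with respect to the cone of the inner one, and equality holds under a relative interior condition. We give a short proof of the whole theorem under the original hypotheses. Both formulas come from one lemma about a convex cone whose image under a linear transformation is a subspace. The lemma is proved by choosing a multiplier one coordinate at a time and by writing down a retraction. No separation theorem, conjugate duality, bipolar theorem or calculus of relative interiors is invoked.

## 1 Introduction

Throughout, $X$, $U$ and $V$ are finite-dimensional real vector spaces. Every cone is convex and contains the origin, but need not be closed or pointed. Given a cone $K\subset U$, a function $f$ with domain $\operatorname{dom} f\subset X$ and values in $U$ is *$K$-convex* when the set

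$$\operatorname{epi}_K f=\{(x,u)\mid x\in\operatorname{dom} f,\ f(x)-u\in K\}$$

is convex. The projection of this set to $U$ is written $\operatorname{ran}_K f$. Following Pennanen and Eckstein [7], the *$K$-Jacobian* $\mathrm D_K f(x)$ is the set-valued mapping whose graph is the tangent cone to $\operatorname{epi}_K f$ at $(x,f(x))$. Its adjoint is written $\mathrm D_K^* f(x)$.

The classical Jacobian of a composition is the product of the Jacobians. The main result of [7], Theorem 12 there, is the convex counterpart of this fact. Suppose that $h$ is $K$-convex, that $g$ is $L$-convex and nonincreasing in the directions of $K$, and that the relative interiors of $\operatorname{ran}_K h$ and $\operatorname{dom} g$ meet. Then, on the domain of $g\circ h$,

$$\mathrm D_L^*(g\circ h)(x)=\mathrm D_K^*h(x)\,\mathrm D_L^*g(h(x)),\qquad \mathrm D_L(g\circ h)(x)=\operatorname{cl}\big(\mathrm D_Lg(h(x))\,\mathrm D_Kh(x)\big).$$

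The proof in [7] first treats real-valued $g$ by Lagrangian duality. This replaces $g$ by its closure, so an argument with directional derivatives is needed to return to $g$. Scalarization then gives the first formula. The second follows from the relative interiors of tangent cones and Rockafellar's theorem on adjoints of products [9, Theorem 39.8].

Several other routes have appeared since. Pennanen [6] treats $K$-convex functions through chain rules for mappings with convex graphs, and we share that view of an epigraph. For real-valued $g$ and closed $K$, Burke, Hoheisel and Nguyen [3] give a simplified derivation under weaker monotonicity. It rests on the conjugate formula for a sum [9, Theorem 16.4] and a description of $\operatorname{ri}\operatorname{epi}_K h$. Vielma [11] uses perturbation duality to obtain a scalar rule without $K$-convexity, for a closed convex perturbation function. Closest to the present paper are Mordukhovich and Nam [5] and Cuong, Mordukhovich, Nam and Sandine [4, Section 6], who obtain the adjoint formula for mappings with convex graphs. Their final deduction is short. It depends, however, on the normal cone intersection rule, and so on proper separation and the calculus of relative interiors.

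The proof below needs none of these theorems, and it gives the two formulas together. We replace the epigraphs by the cones they generate and postpone taking closures. For the unclosed cones the chain rule is immediate, and the relative interior condition implies that a certain cone is a subspace. A basis of that subspace then takes care of both the adjoints and the closures.

The ingredients are classical, and what we contribute is the shorter route. Part (a) of our lemma is a form of the extension theorem of M. Riesz [8], proved by the one-dimensional step familiar from the Hahn–Banach theorem. Part (b) could be deduced from [9, Theorem 6.6 and Corollary 6.5.1]. The subspace hypothesis is the finite-dimensional form of the condition of Attouch and Brezis [1], and doubling the intermediate variable is the usual device of Fenchel duality. Simons [10] derives multiplier theorems directly from a version of the Hahn–Banach theorem, and Borwein [2] develops duality through adjoints of sublinear mappings. We prove everything that we use, apart from linear algebra and basic properties of limits.

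Section 2 contains the lemma and its consequence for products of sublinear mappings. Section 3 proves the chain rule, and Section 4 illustrates it on a cone-constrained program.

## 2 Sublinear mappings

We identify a set-valued mapping $A$ from $X$ to $U$ with its graph in $X\times U$. Its projections to $X$ and $U$ are $\operatorname{dom}A$ and $\operatorname{ran}A$, and $\operatorname{cl}A$ is the closure of the graph. The *product* with a mapping $B$ from $U$ to $V$ is

$$BA=\{(x,v)\mid \exists u \text{ s.t. } (x,u)\in A,\ (u,v)\in B\}.$$

The mapping $A$ is *sublinear* if it is a cone. Its *adjoint* $A^*$, from $U^*$ to $X^*$, is then given by

$$x^*\in A^*u^*\iff \langle x^*,x\rangle\le\langle u^*,u\rangle\quad\forall (x,u)\in A.$$

By continuity, $(\operatorname{cl}A)^*=A^*$.

**Lemma 1** *Let $C$ be a cone in a finite-dimensional space $Z$, and let $M:Z\to U$ be a linear transformation such that $MC$ is a subspace. Put $C_0=C\cap\ker M$.*

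(a) *If a linear functional $\varphi$ is nonnegative on $C_0$, there is a $u^*\in U^*$ such that $\varphi(z)\ge\langle u^*,Mz\rangle$ for all $z\in C$.*

(b) $(\operatorname{cl}C)\cap\ker M\subset\operatorname{cl}C_0$.

**Proof.** Take a basis $e_1,\dots,e_n$ of $MC$, and points $z_k^\pm\in C$ with $Mz_k^\pm=\pm e_k$. Extend the basis to one of $U$, and let $m_k(z)$ be the $k$th coordinate of $Mz$. Then $Mz=\sum_{k=1}^n m_k(z)e_k$ for $z\in C$.

(a) The cones $C_k=\{z\in C\mid m_i(z)=0 \text{ for } k<i\le n\}$ increase from $C_0$ to $C_n=C$. Suppose that a linear functional $\psi$ is nonnegative on $C_{k-1}$. If $z,z'\in C_k$ satisfy $m_k(z)=1$ and $m_k(z')=-1$, then $z+z'\in C_{k-1}$, so

$$-\psi(z')\le\psi(z).$$

Points of both kinds exist, namely $z_k^+$ and $z_k^-$. Hence some real $\lambda_k$ lies between the supremum of the left side and the infimum of the right side. The functional $\psi-\lambda_km_k$ is nonnegative at the points of $C_k$ where $m_k$ is $1$, $-1$ or $0$, and therefore, by scaling, on all of $C_k$.

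Starting from $\psi=\varphi$ and taking $k=1,\dots,n$ in turn, we get $\varphi\ge\sum_k\lambda_km_k$ on $C$. Choose $u^*$ with $\langle u^*,e_k\rangle=\lambda_k$ for all $k$.

(b) The continuous function

$$\rho(z)=z+\sum_{k=1}^n\Big(\max\{m_k(z),0\}\,z_k^-+\max\{-m_k(z),0\}\,z_k^+\Big)$$

maps $C$ into $C_0$, and hence $\operatorname{cl}C$ into $\operatorname{cl}C_0$. It also fixes every point of $\ker M$. □

The adjoint formula in the next theorem is a version of [9, Theorem 39.8].

**Theorem 1** *Let $A$ and $B$ be sublinear mappings from $X$ to $U$ and from $U$ to $V$, respectively. Then $(BA)^*\supset A^*B^*$. If $\operatorname{dom}B-\operatorname{ran}A$ is a subspace, then*

$$(BA)^*=A^*B^*\qquad\text{and}\qquad \operatorname{cl}(BA)=\operatorname{cl}\big((\operatorname{cl}B)(\operatorname{cl}A)\big).$$

**Proof.** If $x^*\in A^*u^*$ and $u^*\in B^*v^*$, then $\langle x^*,x\rangle\le\langle u^*,u\rangle\le\langle v^*,v\rangle$ whenever $(x,u)\in A$ and $(u,v)\in B$. This gives the inclusion.

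For the equalities, put

$$C=A\times B,\qquad M(x,u,u',v)=u'-u,\qquad P(x,u,u',v)=(x,v).$$

Then $MC=\operatorname{dom}B-\operatorname{ran}A$, so Lemma 1 applies, and $PC_0=BA$.

If $x^*\in(BA)^*v^*$, the functional $\langle v^*,v\rangle-\langle x^*,x\rangle$ is nonnegative on $C_0$. Part (a) gives a $u^*$ with

$$\langle v^*,v\rangle-\langle x^*,x\rangle\ge\langle u^*,u'-u\rangle\qquad\forall (x,u)\in A,\ (u',v)\in B.$$

Setting $(u',v)=(0,0)$ shows that $x^*\in A^*u^*$, and setting $(x,u)=(0,0)$ shows that $u^*\in B^*v^*$. This proves the first equality.

By part (b),

$$BA\subset(\operatorname{cl}B)(\operatorname{cl}A)=P\big((\operatorname{cl}C)\cap\ker M\big)\subset P(\operatorname{cl}C_0)\subset\operatorname{cl}(BA).$$

Taking closures gives the second. □

## 3 The chain rule for generalized Jacobians

For a convex set $S$ containing the origin, let $\operatorname{cone}S=\bigcup_{\lambda>0}\lambda S$. The tangent cone to $S$ at the origin is by definition $\operatorname{cl}\operatorname{cone}S$. By convexity,

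$$z\in\operatorname{cone}S\iff \varepsilon z\in S\ \text{ for all sufficiently small }\varepsilon>0.\tag{1}$$

The composition $g\circ h$ has domain $\{x\in\operatorname{dom}h\mid h(x)\in\operatorname{dom}g\}$. As in [7], monotonicity of an $L$-convex function $g$ is expressed through its *$L$-recession cone*

$$\operatorname{rc}_Lg=\{y\mid \operatorname{epi}_Lg+\lambda(y,0)\subset\operatorname{epi}_Lg\ \ \forall\lambda\ge0\}.$$

**Theorem 2 ([7, Theorem 12])** *Let $K\subset U$ and $L\subset V$ be cones. Suppose that $h$, from $X$ to $U$, is $K$-convex, that $g$, from $U$ to $V$, is $L$-convex, and that $K\subset\operatorname{rc}_Lg$. Then $g\circ h$ is $L$-convex, and at every $\bar x\in\operatorname{dom}(g\circ h)$,*

$$\mathrm D_L^*(g\circ h)(\bar x)\supset\mathrm D_K^*h(\bar x)\,\mathrm D_L^*g(h(\bar x)).$$

*If also $\operatorname{ri}\operatorname{ran}_Kh\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset$, this inclusion is an equality, and*

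$$\mathrm D_L(g\circ h)(\bar x)=\operatorname{cl}\big(\mathrm D_Lg(h(\bar x))\,\mathrm D_Kh(\bar x)\big).$$

**Proof.** Put $E=\operatorname{epi}_Kh$ and $F=\operatorname{epi}_Lg$. If $(x,u)\in E$ and $(u,v)\in F$, then $h(x)-u\in K\subset\operatorname{rc}_Lg$, so $(h(x),v)\in F$. That is, $(x,v)\in\operatorname{epi}_L(g\circ h)$. Conversely, for any $(x,v)$ in this epigraph we may take $u=h(x)$. Thus

$$\operatorname{epi}_L(g\circ h)=FE,$$

and this set is convex because $E$ and $F$ are.

Translations of $X$, $U$ and $V$ affect neither the hypotheses nor the Jacobians, so assume that $\bar x=0$, $h(0)=0$ and $g(0)=0$. Let $A=\operatorname{cone}E$ and $B=\operatorname{cone}F$. By (1), a point of $A$ and a point of $B$ can be scaled into $E$ and $F$ by a common factor, so $BA=\operatorname{cone}(FE)$. Therefore

$$\mathrm D_Kh(0)=\operatorname{cl}A,\qquad \mathrm D_Lg(0)=\operatorname{cl}B,\qquad \mathrm D_L(g\circ h)(0)=\operatorname{cl}(BA),$$

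and the adjoints are $A^*$, $B^*$ and $(BA)^*$. Theorem 1 now gives the inclusion. It also gives both equalities, once we check that the cone $W=\operatorname{dom}B-\operatorname{ran}A$ is closed under negation.

Let $p\in\operatorname{ri}\operatorname{ran}_Kh\cap\operatorname{ri}\operatorname{dom}g$ and $w\in W$. By (1), $\varepsilon w=d-r$ for some $\varepsilon>0$, $d\in\operatorname{dom}g$ and $r\in\operatorname{ran}_Kh$. By the definition of relative interior, for small $t>0$,

$$p+t(p-d)\in\operatorname{dom}g\subset\operatorname{dom}B,\qquad p+t(p-r)\in\operatorname{ran}_Kh\subset\operatorname{ran}A.$$

Subtracting gives $-t\varepsilon w\in W$, and hence $-w\in W$. □

**Remark.** The relative interior condition was used only to establish the following property:

$$\text{each point of } \operatorname{dom}g-\operatorname{ran}_Kh \text{ has a negative multiple in the same set.}\tag{2}$$

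The subdifferential chain rule, which is the main intermediate step in [7], is now a special case. For real-valued $g$ we take $L=\mathbb R_-$ and write $\operatorname{rc}g$ for $\operatorname{rc}_Lg$.

**Corollary 1 ([7, Theorem 11])** *Let $h$ be $K$-convex from $X$ to $U$, and let $g$ be real-valued and convex on $\operatorname{dom}g\subset U$, with $K\subset\operatorname{rc}g$. At every $\bar x\in\operatorname{dom}(g\circ h)$,*

$$\partial(g\circ h)(\bar x)\supset\mathrm D_K^*h(\bar x)\,\partial g(h(\bar x)).$$

*Equality holds if $\operatorname{ri}\operatorname{ran}_Kh\cap\operatorname{ri}\operatorname{dom}g\neq\emptyset$, or if (2) holds.*

**Proof.** For a real-valued convex $f$, the relation $x^*\in\mathrm D^*_{\mathbb R_-}f(\bar x)1$ says that $\langle x^*,x-\bar x\rangle\le\alpha-f(\bar x)$ whenever $x\in\operatorname{dom}f$ and $\alpha\ge f(x)$. This means $x^*\in\partial f(\bar x)$. Now evaluate the adjoints in Theorem 2 at $1$. □

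**Remark.** Let $h$ be the inclusion of a subspace into $U$, let $K=\{0\}$, and let $g$ be finite and sublinear on $U$. At $\bar x=0$, Corollary 1 is then the finite-dimensional Hahn–Banach theorem. Every proof of Theorem 2 must therefore contain or cite an argument of that strength. In ours it is Lemma 1(a).

## 4 Application to convex programming

As an illustration, we recover the classical multiplier rule for the problem

$$\text{minimize } f_0(x)\quad\text{subject to } x\in S,\ h(x)\in K.$$

Here $f_0$ is real-valued and convex, $h$ is $K$-convex, and both have domain $S$. We assume that $0\in\operatorname{ri}\operatorname{ran}_Kh$.

The function $H=(f_0,h)$ is convex with respect to $K'=\mathbb R_-\times K$. Define $g(\alpha,u)=\alpha$ on $\mathbb R\times K$. Then $K'\subset\operatorname{rc}g$, and the problem is to minimize $g\circ H$. Moreover,

$$\operatorname{dom}g-\operatorname{ran}_{K'}H=\mathbb R\times(-\operatorname{ran}_Kh),$$

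so (2) holds for $g$ and $H$. By Corollary 1, a feasible $\bar x$ is optimal exactly when $0\in\mathrm D_{K'}^*H(\bar x)\,\partial g(H(\bar x))$.

The elements of $\partial g(H(\bar x))$ are the pairs $(1,u^*)$ such that

$$\langle u^*,k\rangle\le0\quad\forall k\in K,\qquad\langle u^*,h(\bar x)\rangle=0.\tag{3}$$

For such a pair, $0\in\mathrm D^*_{K'}H(\bar x)(1,u^*)$ says that $\bar x$ minimizes $f_0+\langle u^*,h\rangle$ over $S$. Hence a feasible point is optimal if and only if it minimizes this Lagrangian for some $u^*$ satisfying (3).

The method is not tied to epigraphs. After the identity $\operatorname{epi}_L(g\circ h)=FE$, the proof of Theorem 2 uses only the convexity of $E$ and $F$ and the condition $\operatorname{ri}\operatorname{ran}E\cap\operatorname{ri}\operatorname{dom}F\ne\emptyset$. Under that condition it applies equally to finite-dimensional mappings with convex graphs, at any points $(\bar x,\bar u)\in E$ and $(\bar u,\bar v)\in F$, which is the setting of [4, 6].
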